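# A triangle law for complex power iterations of a large Gaussian tensor at maximal entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study power iterations of a Gaussian real symmetric tensor of fixed rank $q+1\ge3$ in $N$ dimensions, acting on complex directions distributed according to the measure of maximal entropy. The number of iterations is sent to infinity first, with the tensor held fixed. We prove that, as $N\to\infty$, the Lyapunov exponents obey Newman's triangle law with an explicit scale. This determines all exponents except the lowest $o(N)$, including the largest. For the same measure, the growth rate of the norm is of order one, in contrast to the melonic scale $\sqrt N$, and we find its limiting distribution. Both results also hold, with a modified constant and limit law, for unitarily invariant Gaussian endomorphisms of complex projective space of fixed degree $q\ge2$.

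## 1. Introduction

This letter concerns what happens when the nonlinear map defined by a single random tensor is iterated indefinitely.

Evnin [1] proposed probing the spectrum of a Gaussian real symmetric tensor $C$ through the iterations $x\mapsto Cx^q$. For a fixed number of iterations and large $N$, melonic diagrams give the growth rate $\sqrt{N/(q+1)}$. A spectral interpretation of this rate requires the opposite order of limits, and its justification was left open. The largest eigenvalue itself is accessible through the Kac–Rice formula [2]. The dynamics is harder, because every step reuses the same tensor. Gaussian conditioning can follow polynomially many steps in a related spiked model [3], but it eventually exhausts the available randomness.

Over the complex numbers, the iterations have a canonical stationary state, the equilibrium measure [4, 5]. It is the unique measure of maximal entropy, and it describes the distribution of long repelling cycles [6]. Its Lyapunov exponents are at least $\frac12\ln q$ [6], and there is an integral formula for their sum [7]. We know of no earlier determination of the spectrum for a typical map in high dimension.

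Limiting distributions of Lyapunov exponents in large systems were discussed by Ruelle [8]. For products of independent Gaussian matrices, Newman found the triangle law [9]. For random neural networks, the spectrum has recently been derived by Clark [10]. Wang and Dai [11] also treat such networks and stress the difficulty that an autonomous orbit depends on the couplings.

We prove a triangle law for the equilibrium measure of a Gaussian tensor of any fixed rank at least three, taking infinite time before large $N$. The proof has three ingredients:

- An inequality for Gaussian polynomials bounds the Kac–Rice density of a short tree of preimages from below. This bound already exhausts the Bézout number, so it identifies the distribution.
- Pluripotential theory shows that $\ln^2N$ backward steps suffice to reach equilibrium.
- Different preimages of a point are nearly orthogonal. Averaging over them expands every subspace at a predictable rate, however that subspace depends on the tensor and the past.

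For general complex Gaussian systems, the law of the derivative at one random zero is known from [12], and the eigenvalue at a random fixed point is known to be of order one [13]. These are the closest precedents for our first ingredient. Our results do not describe the ultimate fate of a uniformly chosen real initial vector.

## 2. The Lyapunov spectrum of a tensor

Fix $q\ge2$ and put $n=N-1$. Let $C$ be a real symmetric tensor of rank $q+1$ with density proportional to $e^{-\|C\|^2/2}$, where $\|C\|^2$ is the sum of squares over all index tuples. For $x\in\mathbb C^N$, define
$$f_i(x)=\sqrt{q+1}\;C_{ii_1\cdots i_q}x_{i_1}\cdots x_{i_q}.$$
The resultant of $f$ is a nonzero polynomial in $C$, so almost surely $f$ vanishes only at the origin. It then induces a holomorphic map $F$ of $\mathbb P^n$, under which every point has $q^n$ preimages counted with multiplicity.

We represent points of $\mathbb P^n$ by unit vectors, denote the uniform probability measure by vol, and write
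$$x\cdot y=x_iy_i,\qquad \langle x,y\rangle=x\cdot\bar y,\qquad t(x)=|f(x)|^2.$$
For the iterations $x^{(p+1)}=f(x^{(p)})/\sqrt{q+1}$, the growth rate considered in [1] is $\lambda(x)=\lim_p|x^{(p)}|^{(q-1)/(q^p-1)}$. Homogeneity gives
$$(q+1)\lambda(x)^2=\prod_{i\ge0}t(F^ix)^{(q-1)/q^{i+1}}.\tag{1}$$

The *backward walk* moves from a point to a uniformly chosen preimage. Its transition operator is
$$\Lambda\phi(y)=q^{-n}\sum_{F(x)=y}\phi(x).$$
Let $\mu_k$ be its law after $k$ steps, starting from vol. These measures converge to the equilibrium measure $\mu$, which is $F$-invariant, mixing, and stationary for the backward walk [5]. Its Lyapunov exponents $\chi_1\le\dots\le\chi_n$ are defined by
$$\Sigma_j:=\chi_n+\dots+\chi_{n-j+1}=\lim_{p\to\infty}\frac1p\int\ln\|\wedge^jDF^p\|\,d\mu .$$
Finally, with $\gamma$ denoting Euler's constant, put
$$w(t)=\frac{1+qt}{1+q}e^{-t}\quad(t>0),\qquad \kappa=-\int_0^\infty w(t)\ln t\,dt=\gamma-\frac q{q+1}.$$

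**Theorem.** *Fix $q\ge2$. The following limits hold in probability over the Gaussian tensor as $N\to\infty$.*

*(a) For every $\epsilon>0$, the exponents of $\mu$ satisfy*
$$\max_{\epsilon N\le j\le n}\big|2\chi_j-\ln(qj)-\kappa\big|\to0,\qquad \frac2n\sum_{j=1}^n\chi_j-\ln(qN)\to\kappa-1 .$$
*In particular, the empirical law of $e^{\chi_j}/\sqrt{qNe^\kappa}$ converges to the density $2s$ on $[0,1]$.*

*(b) For each fixed $r$, the law of $(t(x),\dots,t(F^{r-1}x))$ under $\mu$ converges weakly to $w^{\otimes r}$. The law of $(q+1)\lambda(x)^2$ under $\mu$ converges weakly to that of $\prod_{i\ge0}t_i^{(q-1)/q^{i+1}}$, where the $t_i$ are independent with density $w$.*

*(c) Suppose instead that the $f_i$ are independent circular complex Gaussian forms with covariance $\langle x,x'\rangle^q$. Then (a) and (b) hold with $w(t)=e^{-t}$ and $\kappa=\gamma$.*

Part (a) has two immediate consequences. By [14], $\Sigma_j$ is the limiting average of $p^{-1}\ln\|\wedge^jDF^p\|$ over repelling points of period $p$, so the theorem gives the average instability of long cycles. Also, the bounds of [15],
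$$\frac{n\ln q}{\chi_n}\le\dim_H\mu\le2n-\frac{2\Sigma_n-n\ln q}{\chi_n},$$
place $(\ln N)\dim_H\mu/(2N)$ between $\ln q-o(1)$ and $1+\ln q+o(1)$, in probability.

We need a little more notation. The matrix $M(x)=Df(x)$ is symmetric and satisfies $M(x)x=qf(x)$. Write $f(x)=\rho y$ with $|y|=1$, so that $t=|\rho|^2$. The cotangent space at $y$ is $y^\circ=\{\xi:\xi\cdot y=0\}$, and the transpose of $DF$ is
$$M(x)/\rho:\ y^\circ\to x^\circ .\tag{2}$$
Let $P$ be the determinant of $M:y^\circ\to x^\circ$ in orthonormal bases, and put $J=|P|^2/(n!\,q^n)$. Then
$$|\det M|=q|\rho P|,\qquad \frac{d\mu_k}{d\mathrm{vol}}(x)=\prod_{i<k}\frac{n!\,J(F^ix)}{t(F^ix)^n}.\tag{3}$$
Wick's theorem gives
$$\mathbb E f(x)f(x')^*=\sigma^qI+q\sigma^{q-1}\bar x'x^T,\qquad\sigma=\langle x,x'\rangle.\tag{4}$$
Since $\overline{f(x)}=f(\bar x)$, this determines all second moments.

Below, $N$ is large and $K,c$ denote positive constants depending only on $q$. The abbreviation "whp" means with probability tending to one. The usual net argument shows that whp
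$$|C(v_0,\dots,v_q)|\le K\sqrt N\quad\text{for all complex unit vectors }v_i .\tag{5}$$

## 3. Gaussian average over preimages

### 3.1 An inequality for homogeneous polynomials

For a polynomial $R$, put $\|R\|^2=\mathbb E|R(Z)|^2$, where $Z$ is a standard circular Gaussian vector.

**Statement 1.** *Let $Y_1,\dots,Y_\ell$ be complex vectors whose real and imaginary parts are jointly centered Gaussian. Let $Y_i'$ be circular Gaussian with covariance $\mathbb EY_iY_i^*$. For homogeneous polynomials $R_i$,*
$$\mathbb E\prod_i|R_i(Y_i)|^2\ge\prod_i\mathbb E|R_i(Y_i')|^2.\tag{6}$$
*If $Y'$ is circular with covariance $I-B$, where $B=\sum_av_av_a^*$, and $R$ is homogeneous, then*
$$\mathbb E|R(Y')|^2\ge\|R\|^2-\sum_a\|\partial_{v_a}R\|^2.\tag{7}$$

*Proof.* Express the $Y_i$ linearly through a standard real Gaussian vector $X$. The highest Hermite component of the monomial $X^\alpha$ has squared norm $\alpha!=\|z^\alpha\|^2$, and these components are orthogonal. Hence $\mathbb E|R(X)|^2\ge\|R\|^2$ for every homogeneous $R$. Bombieri's inequality [16] states that $\|RR'\|\ge\|R\|\|R'\|$ for homogeneous $R,R'$. Together these give (6). For powers of linear forms in circular Gaussians, (6) is the inequality of [17].

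If $R$ has degree $d$, then $\mathbb E|R(Y')|^2$ is $d!$ times the quadratic form of $(I-B)^{\otimes d}$ on its conjugate coefficient tensor. We have $(I-B)^{\otimes d}\ge I-\sum_{i=1}^dB^{(i)}$, where $B^{(i)}$ acts on the $i$th factor. This gives (7). ∎

We shall apply this to an $n\times n$ complex symmetric matrix $G$, with standard coordinates $G_{ab}$ for $a<b$ and $G_{aa}/\sqrt2$. Its Gaussian law is invariant under $G\mapsto U^TGU$ for unitary $U$.

Put $D_n=\|\det G\|^2$. Expansion along the first row and column gives $D_n=2D_{n-1}+n(n-1)D_{n-2}$, so
$$D_n=(n+1)!,\qquad\|\partial_v\det G\|^2=\frac{2|v|^2}{n+1}D_n .\tag{8}$$
For the second identity, Schur's lemma makes the left side a multiple of $|v|^2$. Its trace over the $n(n+1)/2$ coordinates is $nD_n$, by homogeneity.

### 3.2 Forests of preimages

Put $L=\ln^4N$ and $\delta=N^{-1/3}$. Consider a rooted forest with at most $L$ vertices. Place independent uniform points at its roots. At each non-root vertex $i=1,\dots,\ell$, place an independently chosen uniform preimage $x_i$ of the point $y_i$ at its parent.

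Given numbers $s_i\in[0,L]$, attach conditionally independent Poisson marks $\nu_i$ with means $s_it(x_i)$. These marks let us observe $t$ using only Gaussian weights and homogeneous polynomials.

Call a configuration *separated* if all its points and their complex conjugates have pairwise Hermitian products of modulus less than $\delta$.

**Statement 2.** *After averaging over $C$, the configuration is separated with probability at least $1-N^{-1/4}$. The law of the points and marks is within $N^{-1/4}$ in total variation of the following reference law. The roots are independent and uniform. Given the parent $y$, the pair $(x,t)$ is drawn from*
$$\frac{N|x\cdot y|^2+qt}{1+q}\,e^{-t}\,\mathrm{vol}(dx)\,dt,\tag{9}$$
*and the mark is Poisson with mean $s_it$.*

Integrating (9) over $x$ gives $w(t)dt$ for every $y$. Thus the reference variables $t_i$ are independent with density $w$.

*Proof.* For a fixed configuration, let $\mathcal K$ be the real subspace of tensors satisfying $f(x_i)=\rho_iy_i$ for some $\rho_i\in\mathbb C$. Let $\mathsf g_{\mathcal K}$ be its standard Gaussian measure. Let $\mathsf p^\perp$ be the joint density at zero of the projections of $f(x_i)$ onto $y_i^\perp$.

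The derivative of these projections with respect to $(x_1,\dots,x_\ell)$ is block triangular at a zero. Its real determinant is $\prod_i|P_i|^2$. Almost surely all the preimages are simple, and $\mathbb P^n$ has Riemannian volume $\pi^n/n!$. The weighted Kac–Rice formula [18] therefore gives the joint law of the points and the tensor as
$$\pi^{n\ell}\mathsf p^\perp\prod_{i=1}^\ell J(x_i)\ \mathsf g_{\mathcal K}(dC)\prod_{\text{vertices}}\mathrm{vol}(dx).\tag{10}$$
This holds wherever $C\mapsto(f(x_i))_i$ is onto.

Fix a separated configuration, and let $\Gamma$ be the covariance of $(f(x_i),f(\bar x_i))_i$. By (4), its diagonal blocks are at least $I$ and have determinant $q+1$. Its other blocks have norm at most $(q+1)\delta$. With $\zeta=4(q+1)L\delta$, we obtain
$$\Gamma\ge(1+\zeta)^{-1}I,\qquad\det\Gamma\le(q+1)^{2\ell},$$
the second bound being Fischer's inequality. Hence (10) applies, and
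$$\pi^{n\ell}\mathsf p^\perp\le(1+\zeta)^{n\ell}\le e^{N^{3/4}}.\tag{11}$$
Moreover, the density of $(f(x_i))_i$ at $(\rho_iy_i)_i$ is at least $\prod_ie^{-(1+\zeta)|\rho_i|^2}/(\pi^N(q+1))$. Consequently
$$\pi^{n\ell}\mathsf p^\perp\int e^{-\sum s_i|\rho_i|^2}d\mathsf g_{\mathcal K}\ge\prod_i\frac1{(q+1)(1+\zeta+s_i)}.\tag{12}$$

Let $\widetilde{\mathbb E}$ refer to the centered Gaussian measure proportional to $e^{-\sum s_i|\rho_i|^2}\mathsf g_{\mathcal K}$. It remains to bound $\widetilde{\mathbb E}\prod_i|\rho_i^{\nu_i}P_i|^2$ from below. By (6), we may do this one vertex at a time, so we drop the index $i$.

Choose a unitary $U$ with first column $x$, and write $U^Ty=(x\cdot y,\,y')$. Then
$$U^TMU=\begin{pmatrix}q\rho\,x\cdot y&q\rho\,y'^T\\ q\rho\,y'&\sqrt q\,G\end{pmatrix}.$$
Up to a constant phase, (3) gives
$$P=q^{n/2}\big[(x\cdot y)\det G-\sqrt q\,\rho\;y'^T\mathrm{adj}(G)\,y'\big].\tag{13}$$
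This is homogeneous in $(\rho,G)$. We may choose $U$ so that $y'^T\mathrm{adj}(G)y'$ is $|y'|^2$ times a principal minor of size $n-1$.

We next compare the covariance of $(\rho,G)$ under $\widetilde{\mathbb E}$ with a simple one. The variance of a complex linear functional $l$ is the supremum of $|l(C)|^2/Q(C)$ over the complexification of $\mathcal K$, where
$$Q(C)=\|C\|^2+\sum_js_j\big(|\rho_j(C)|^2+|\rho_j(\bar C)|^2\big).$$
This supremum increases if we keep only the constraint $f(x)\parallel y$ and the terms $\|C\|^2+s|\rho(C)|^2$. In the resulting circular ensemble, $G$ is standard and independent of $\rho$. The variance of $\rho$ is $1/(s+\beta)$, where
$$\beta=1-\tfrac q{q+1}|x\cdot y|^2\in[1-\delta^2,1].$$
Thus $(\sqrt{s+\beta}\,\rho,G)$ has covariance $I-B$ under $\widetilde{\mathbb E}$, with $B\ge0$.

The lower bound on $\Gamma$ gives $\widetilde{\mathbb E}|\rho|^2\ge1/(s+1+\zeta)$, whence $B_{\rho\rho}\le2\zeta$.

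The trace of the block $B_{GG}$ is at most the total variance of $G$ explained by conditioning on all the $f(x_j)$. For $u,v\perp x$ and $\sigma=\langle x,x'\rangle$,
$$\mathbb E\big[(u^TMv)\overline{f(x')}\big]=q\sigma^{q-1}\big(\langle v,x'\rangle u+\langle u,x'\rangle v\big)+q(q-1)\sigma^{q-2}\langle u,x'\rangle\langle v,x'\rangle x .$$
This vanishes for $x'=x$. For every other $x'\in\{x_j,\bar x_j\}$, its squared norm, summed over an orthonormal basis of $u$'s and $v$'s, is at most $K(N\delta^2+1)$. Since $\|\Gamma^{-1}\|\le2$, we get $\operatorname{tr}B_{GG}\le KLN\delta^2$.

Apply (7) to $\rho^\nu P$. The two terms of (13) have different degrees in $\rho$. They are therefore orthogonal, as are their derivatives in $\rho$ or in a direction of $G$. By (8), the relative loss in (7) is at most
$$2(\nu+1)B_{\rho\rho}+\frac4n\operatorname{tr}B_{GG}\le KL^3\delta\qquad\text{for }\nu\le L^2.$$
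For standard $G$, equations (8) and (13) give
$$\mathbb E_G|P|^2=n!\,q^n\big(N|x\cdot y|^2+q|y'|^4|\rho|^2\big),\qquad|y'|^2\ge1-\delta^2 .$$

Combining these estimates with (10) and (12), the density of the points and marks is at least
$$(1-KL^4\delta)\prod_i\int_0^\infty\frac{N|x_i\cdot y_i|^2+qt}{1+q}\,e^{-t}\,\frac{(s_it)^{\nu_i}e^{-s_it}}{\nu_i!}\,dt$$
on separated configurations with all $\nu_i\le L^2$. The product is the reference density. Under the reference law each new point has conditional density at most $N$, so concentration on the sphere and the exponential tail of $w$ give this set probability $1-O(1/N)$. Both laws have total mass one, and the statement follows. ∎

## 4. Estimates at all points

### 4.1 Expansion of subspaces

Put $\hat M=M/\sqrt{qN}$. For a subspace $V\subset\mathbb C^N$ and $\eta\ge0$, define
$$H_\eta(x,V)=\frac1N\ln\det\nolimits_V\big(\hat M(x)^*\hat M(x)+\eta\big),$$
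where $\det_V$ is the determinant of the compression to $V$.

Let $h_\eta(s)=s\int\ln(u+\eta)\,d\mathrm{MP}_s(u)$, where $\mathrm{MP}_s$ is the Marchenko–Pastur law of ratio $s$ and mean one. As $\eta\downarrow0$, these functions converge uniformly on $[0,1]$ to
$$h_0(s)=\int_0^s\ln(1-u)\,du .$$

**Statement 3.** *Fix $\eta,\epsilon>0$. There is an integer $m$, independent of $N$, such that whp the following hold.*

*(i) $|H_\eta(x,\mathbb C^N)-h_\eta(1)|\le\epsilon$ for every $x$.*

*(ii) For every $V$ and all $x_1,\dots,x_m$ with $|\langle x_i,x_j\rangle|\le1/m$ for $i\ne j$,*
$$\Big|\frac1m\sum_iH_\eta(x_i,V)-h_\eta(\dim V/N)\Big|\le\epsilon .$$

*Proof.* The argument follows the pattern used for randomizing maps in [19]. Fix $x$ and remove a real plane containing $\operatorname{Re}x$ and $\operatorname{Im}x$. This shows that $M(x)/\sqrt q$ differs by rank at most four from a symmetric Gaussian matrix $W$ with independent entries on and above the diagonal. Off the diagonal, $\mathbb E|W_{ab}|^2=1$ and $\mathbb EW_{ab}^2=(x\cdot x)^{q-1}$.

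In the Wick expansion of $N^{-1}\mathbb E\operatorname{tr}(\Pi_VW^*W/N)^r$, only planar pairings survive at large $N$ [20]. Since the factors alternate, these always pair $W$ with $W^*$, and they give the Marchenko–Pastur moments. Hence
$$\mathbb EH_\eta(x,V)=h_\eta(\dim V/N)+o(1)$$
uniformly in $x$ and $V$.

For points as in (ii), the Gram matrix of the $x_i^{\otimes(q-1)}$ has norm at most two. Thus
$$\sum_i\|\hat M(x_i)\|_{HS}^2\le K\|C\|^2/N.\tag{14}$$
The function $H_\eta$ is $(\eta N)^{-1/2}$-Lipschitz in $\hat M$ for the Hilbert–Schmidt norm. By Gaussian concentration, the average in (ii) deviates from its mean by $\epsilon/3$ with probability at most $2e^{-c\epsilon^2\eta mN^2}$.

On (5), $H_\eta$ is Lipschitz in $x$ and in $\Pi_V$ for the operator norm, with a constant depending only on $q,\eta$. It therefore suffices to check a net of size $e^{A(N^2+mN)}$, where $A=A(q,\eta,\epsilon)$. A sufficiently large $m$ proves (ii). For (i), take $m=1$ in the concentration bound and use a net of size $e^{AN}$. ∎

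By interlacing, (i) also holds with $\mathbb C^N$ replaced by the hyperplane $F(x)^\circ$. Stirling's formula gives
$$H_0(x,F(x)^\circ)=N^{-1}\ln J(x)-1+o(1).\tag{15}$$
Since $H_0\le H_\eta$ and $h_0(1)=-1$, there is a deterministic sequence $\epsilon_N\to0$ such that whp
$$\sup_xJ(x)\le e^{\epsilon_NN}.\tag{16}$$

### 4.2 Small values of the norm

**Statement 4.** *Whp, $\min t\ge e^{-N^2}$ and $\|\ln t\|_{L^2(\mu_k)}\le K\ln N$ for all $k\ge1$.*

*Proof.* Put $\tau=|x\cdot x|$. A phase and a real rotation bring $x$ to the form $e_1\cos\theta+ie_2\sin\theta$, with $\tau=\cos2\theta$. Put $a=1+\tau^q$ and $b=1-\tau^q$. By (4), the last $N-2$ components of $f(x)$ are independent of the first two. Their real and imaginary parts are independent, with variances $a/2$ and $b/2$.

For $\xi=\xi_1e_1+\xi_2e_2$ with $\xi_1$ real, the variance of $\operatorname{Re}(\xi\cdot f(x))$ is comparable to the squared coefficient norm of
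$$\operatorname{Re}\big[(\xi_1X+\xi_2Y)(X\cos\theta+iY\sin\theta)^q\big].$$
The coefficients of $X^{q+1}$, $X^qY$ and $X^{q-1}Y^2$ bound this below by $c\,(\xi_1^2+(\operatorname{Re}\xi_2)^2+b(\operatorname{Im}\xi_2)^2)$. Three of the four remaining covariance eigenvalues are therefore at least $c,c,cb$, and
$$\mathbb Ee^{-ut(x)}\le K(au)^{-N/2}(1+bu)^{-(N-1)/2}.$$
Integrating against $u^{n-3/4}du$ yields
$$\mathbb E\,t(x)^{-n-1/4}\le\frac{KN}{n!}(1-\tau^{2q})^{-N/2+3/4}.$$

Under vol, $\tau$ has density $n\tau(1-\tau^2)^{(N-3)/2}$. This follows from the $2\times2$ Wishart law of the real and imaginary parts of a Gaussian vector. Using $1-\tau^{2q}\ge(1-\tau^2)(1+\tau^2)$, we obtain
$$\mathbb E\int_{\tau\ge\tau_0}t^{-n-1/4}d\mathrm{vol}\le\frac{KN^2}{n!}(1+\tau_0^2)^{-N/2}.\tag{17}$$

Suppose (5) holds and $t(x_0)\le r^2=e^{-N^2}$ at some point. Then $t\le KNr^2$ on a ball of volume at least $(r/2)^{2n}$. The integral in (17), with $\tau_0=0$, is then at least $(4KN)^{-N}r^{-1/2}$. Markov's inequality proves the first assertion.

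We next show that $\int t^{-1/4}d\mu_1\le N^2$ whp. Set $\tau_0=1/(2q+2)$. The region $\tau\ge\tau_0$ contributes an exponentially small amount whp, by (3), (16) and (17).

For $\tau<\tau_0$, equation (4) bounds the real covariance of $f(x)$ below by $I/4$. Hence $C\mapsto f(x)$ has a right inverse of norm at most two. Formula (10) applies to a single edge, and $\operatorname{Re}\rho$ has standard deviation at least $1/2$ under $\mathsf g_{\mathcal K}$.

Condition on the two points, and let $u$ be the standard Gaussian coordinate proportional to $\operatorname{Re}\rho$. By (10), its density is the standard normal density $\varphi$ times a nonnegative polynomial of degree at most $2n$. Write that polynomial as $|R(u)|^2$ with $\deg R\le n$. The orthonormal Hermite polynomials $\psi_i$ satisfy Cramér's bound $\psi_i^2\varphi\le1$. Expanding $R$ in them and applying Cauchy–Schwarz bounds the density by $N$. Thus $|\rho|^{-1/2}$ has conditional mean at most $KN$, and Markov's inequality gives the claim.

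To make this bound uniform in the starting point, consider
$$\Psi(v)=q^{-N}\sum_{f(z)=v}|z|^{q/2}=|v|^{1/2}\,(\Lambda t^{-1/4})(v/|v|).$$
Summation over the fibers of a finite holomorphic map preserves continuity and plurisubharmonicity, so $\Psi$ is subharmonic on $\mathbb C^N$. The Poisson kernel of the ball of radius $N$, relative to uniform measure on its boundary, is at most $K$ at points of norm one. Hence
$$\sup_y\Lambda t^{-1/4}(y)\le K\sqrt N\int t^{-1/4}d\mu_1\le N^3 .$$
It follows that $\int t^{-1/4}d\mu_k\le N^3$ for every $k\ge1$. Together with $t\le KN$, this proves the second assertion. ∎

## 5. The limit of infinitely many iterations

We now work on the event where (5), (16) and Statement 4 hold. All limits are in probability.

### 5.1 Approach to equilibrium

Call a function $\phi$ on $\mathbb P^n$ *$A$-psh* if $e^\phi$ is continuous and $\phi(z/|z|)+A\ln|z|$ is plurisubharmonic on $\mathbb C^N\setminus\{0\}$. We shall use three examples:

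- A function with second derivatives bounded by $A$ is $KA$-psh.
- The function $\ln(a+t)$ is $2q$-psh for $a\ge0$.
- The function $\ln|\det M|^2$ is $2qN$-psh.

The first assertion below is the standard convergence argument of [5], with the dimension kept explicit.

**Statement 5.** *If $\phi$ is $A$-psh, then*
$$\Big|\int\phi\,d\mu-\int\phi\,d\mu_k\Big|\le AN^3q^{-k}.$$
*The same bound holds for $\sup_a\Lambda\phi_a$, for any bounded equicontinuous family of $A$-psh functions $\phi_a$.*

*Proof.* Let $\omega=dd^c\ln|z|$, normalized so that $\omega^n=\mathrm{vol}$. Put
$$\omega_k=q^{-k}(F^k)^*\omega,\qquad g_k=\tfrac12\sum_{i\ge k}q^{-i-1}\ln t\circ F^i .$$
Then $\mu_k=\omega_k^n$ and $\mu=T^n$, where $T=\omega_k+dd^cg_k$ is the Green current [5]. For smooth $\phi$, integration by parts gives
$$\int\phi\,d(\mu-\mu_k)=\sum_{j<n}\int g_k\,dd^c\phi\wedge T^j\wedge\omega_k^{n-1-j}.$$
Since $dd^c\phi+A\omega\ge0$, each measure on the right is a difference of two positive measures of mass $A$. Statement 4 bounds the oscillation of $g_k$ by $N^2q^{-k}$, which proves the estimate. For general $\phi$, truncate from below, smooth by averaging over the unitary group, and pass to the limit.

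For the second assertion, average $\phi_a(z/|z|)+A\ln|z|$ over the fibers of $f$. This shows that $\Lambda\phi_a-\frac A{2q}\Lambda\ln t$ is $(A/q)$-psh. So is its supremum over $a$, and so is $-\frac A{2q}\Lambda\ln t$. Apply the first assertion to these last two functions and subtract. ∎

Put $k_0=\lceil\ln^2N\rceil$. For $k\ge k_0$ and polynomially bounded $A$, the error tends to zero.

### 5.2 Growth of the norm

Let $\hat w$ be the Laplace transform of $w$. For fixed $r$ and $s_i\in[0,L]$, put
$$\Phi(s_0,\dots,s_{r-1})=\int e^{-\sum_is_it(F^ix)}d\mu_{k_0}(x).$$
This is the probability, given $C$, that the last $r$ marks on a path of length $k_0$ vanish. Statement 2 for one path and for two disjoint paths determines the first two moments of $\Phi$. It gives
$$\mathbb E\Big|\Phi-\prod_i\hat w(s_i)\Big|\le2N^{-1/8}.\tag{18}$$

The joint law of the $t(F^ix)$ under $\mu_{k_0}$ therefore converges to $w^{\otimes r}$. A smooth function of these variables with compact support in $(0,\infty)^r$ has polynomially bounded second derivatives on $\mathbb P^n$, by (5). Statement 5 transfers the convergence to $\mu$.

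We also need
$$\int\ln(a+t)\,d\mu\to\int_0^\infty\ln(a+t)\,w(t)\,dt,\qquad a=0,1.\tag{19}$$
By Statement 5, we may replace $\mu$ by $\mu_{k_0}$. The identity $\ln u=\int_0^\infty(e^{-s}-e^{-su})ds/s$ bounds the difference by $\int_0^\infty|\Phi(s)-\hat w(s)|\,ds/s$.

The range $s<N^{-2}$ contributes $O(1/N)$, since $t\le KN$. The range $N^{-2}\le s\le L$ contributes $o(1)$, by (18). For $s>L$, use $\hat w(s)\le1/s$ and
$$\int_L^\infty e^{-st}\frac{ds}s\le e^{-Lt}\ln\Big(1+\frac1{Lt}\Big).$$
Cauchy–Schwarz and Statement 4 bound this range by $1/L+K\Phi(L)^{1/2}\ln N$. This tends to zero, because $\Phi(L)\le2/L$ whp. Thus (19) holds.

Since $|\ln t|\le2\ln(1+t)-\ln t$, we have $\int|\ln t|\,d\mu\le K$ whp. By invariance, the factors with $i\ge r$ in (1) contribute at most $Kq^{-r}$ to its logarithm in $L^1(\mu)$. This completes the proof of (b).

### 5.3 The Jacobian

Rare visits to the critical set could in principle lower the exponents. We exclude this by proving
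$$N^{-1}\int\ln J\,d\mu\to0.\tag{20}$$
The upper bound is (16). For the lower bound, take $k=2k_0$ and $S=\sum_{i<k}\ln J\circ F^i$. By (3),
$$S=\ln\frac{d\mu_k}{d\mathrm{vol}}-k\ln n!+n\sum_{i<k}\ln t\circ F^i .$$
The negative part of the first term has $L^2(\mu_k)$ norm at most one, since $u\ln^2u\le1$ on $(0,1]$. As $F^i$ sends $\mu_k$ to $\mu_{k-i}$, Statement 4 gives
$$\|S^-\|_{L^2(\mu_k)}\le KkN\ln N .$$

By (10) and (11), a path is separated and has $S<-N$ with probability at most $e^{N^{3/4}-N}$. Statement 2 and Markov's inequality then give $\mu_k(S<-N)\le N^{-1/8}$ whp. By Cauchy–Schwarz,
$$\sum_{j=1}^{k}\int\ln J\,d\mu_j=\int S\,d\mu_k\ge-2N .$$
Each of the first $k_0$ terms is at most $\epsilon_NN$. Each of the other $k_0$ terms equals $\int\ln J\,d\mu+o(1)$, by (3) and Statement 5. Dividing by $k_0N$ proves (20).

Define $D_\eta(x)=H_\eta(x,F(x)^\circ)-H_0(x,F(x)^\circ)$. The function $u\mapsto\ln(1+\eta/u)$ is positive and decreasing, so interlacing gives
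$$0\le H_\eta(x,V)-H_0(x,V)\le D_\eta(x)\quad\text{for every }V\subset F(x)^\circ .\tag{21}$$
Statement 3(i), (15) and (20) give
$$\int D_\eta\,d\mu\to h_\eta(1)-h_0(1).\tag{22}$$

### 5.4 The triangle law

Put $\vartheta(y)=\|\Lambda(xx^*)(y)\|_{HS}$. Its square is the mean of $|\langle x,x'\rangle|^2$ for two independent preimages of $y$. Statement 2, applied to a path of length $k_0$ followed by two leaves, gives $\int\vartheta\,d\mu_{k_0}\to0$.

Moreover, $\vartheta=\sup_B\Lambda(x^*Bx)$, where $B$ ranges over Hermitian matrices with $\|B\|_{HS}\le1$. Statement 5 therefore implies
$$\int\vartheta\,d\mu\to0.\tag{23}$$

Fix $\eta,\epsilon>0$, and take $m$ from Statement 3. By Markov's inequality, $m$ independent preimages of $y$ violate the overlap condition in (ii) with probability at most $m^3\vartheta(y)$. The functions $H_\eta$ and $h_\eta$ are bounded in terms of $q,\eta$. Averaging (ii), we find a constant $K_\eta$ such that
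$$\big|\Lambda H_\eta(\cdot,V)(y)-h_\eta(\dim V/N)\big|\le\epsilon+K_\eta m^3\vartheta(y)\quad\text{for all }y,V.\tag{24}$$

Now hold $C$ fixed and run the stationary backward walk $y_0,y_1,\dots$. Choose a uniform $j$-plane $V_0\subset y_0^\circ$, and put $V_{i+1}=M(y_{i+1})V_i$. By (20), these maps are almost surely nonsingular.

For any matrix $A$, the mean logarithmic expansion of a uniform $j$-plane differs from $\ln\|\wedge^jA\|$ by an amount bounded in terms of $N$ alone. Hence (2) gives
$$2\Sigma_j=j\ln(qN)-j\int\ln t\,d\mu+N\lim_{p\to\infty}\frac1p\sum_{i<p}\mathbb E_{\rm walk}H_0(y_{i+1},V_i).\tag{25}$$

Conditionally on $(y_i,V_i)$, the point $y_{i+1}$ is a uniform preimage of $y_i$. We can therefore apply (21) and (24) at every step. Their errors do not depend on $V_i$, and by stationarity their means do not depend on $i$.

Using (19), (22) and (23), and then sending $\epsilon,\eta$ to zero, we obtain
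$$\max_{j\le n}\Big|\frac{2\Sigma_j}N-\frac jN\big(\ln(qN)+\kappa\big)-h_0(j/N)\Big|\to0.\tag{26}$$
The case $j=n$ proves the second limit in (a).

The numbers $a_i=2\chi_{N-i}-\ln(qN)-\kappa$ are nonincreasing in $i$. Taking difference quotients in (26) gives
$$a_{\lfloor sN\rfloor}\to h_0'(s)=\ln(1-s)$$
uniformly on compact subsets of $(0,1)$. By monotonicity, all of (a) follows once we show $a_1\le o(1)$.

### 5.5 The largest exponent

Put
$$b(y)=\|\Lambda(\hat M^*\hat M)(y)\|=\sup_{|\xi|=1}\Lambda(|\hat M\xi|^2)(y).$$
Equation (25) with $j=1$ and Jensen's inequality give $a_1\le\ln\int b\,d\mu+o(1)$. By (5) and Statement 5, it suffices to prove $\int b\,d\mu_{k_0}\le1+o(1)$.

Take a path of length $k_0$ ending at $y$, followed by $m=k_0$ leaves $x_1,\dots,x_m$. Stack the matrices $\hat M(x_i)/\sqrt m$ into an $mN\times N$ matrix $\mathsf M$. By convexity, $b(y)$ is at most the mean of $\|\mathsf M\|^2$ over the leaves.

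Fix a separated configuration, and first give $C$ its unconditioned Gaussian law. Wick's theorem gives
$$\mathbb E\,\hat M(x)^*\hat M(x)=(1+q/N)\big(I+(q-1)xx^*\big).$$
Thus $\mathbb E|\mathsf M\xi|^2=1+O(1/m)$ for every unit $\xi$. By (14), $\mathsf M$ is $K/\sqrt{mN}$-Lipschitz in $C$. The norm of $\mathsf M^*\mathsf M-I$ is at most twice the largest modulus of its quadratic form on a $1/4$-net of size $9^{2N}$. Gaussian concentration therefore gives
$$\mathbb E\|\mathsf M\|\le1+K/\sqrt m .$$

By Jensen's inequality, this bound also holds under $\mathsf g_{\mathcal K}$. For fixed $\epsilon>0$, concentration then yields
$$\mathsf g_{\mathcal K}(\|\mathsf M\|>1+\epsilon)\le e^{-c\epsilon^2mN}.$$
Return to the actual law (10). By (11), the probability that the configuration is separated, (16) holds, and $\|\mathsf M\|>1+\epsilon$ is at most
$$\exp\big(N^{3/4}+2m\epsilon_NN-c\epsilon^2mN\big)\to0 .$$
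The configuration is separated whp, and $\|\mathsf M\|\le K$ on (5). Hence $\int b\,d\mu_{k_0}\le1+o(1)$, which proves (a).

### 5.6 General endomorphisms

For (c), let $C$ be the standard real Gaussian vector of normalized coefficients, and put $M=Df^T$. Equations (2), (3), (5) and (14) keep their meaning. The remaining changes are as follows.

In Statement 2, the diagonal blocks of $\Gamma$ equal $I$, so $\beta=1$ and the factor $q+1$ disappears from (12). Formula (13) becomes $P=q^{n/2}\det G$, where $G$ is the block of $M/\sqrt q$ between $y^\circ$ and $x^\circ$. Before conditioning, this is a standard complex Ginibre matrix independent of $f(x)$. In place of (8),
$$\|\det G\|^2=n!,\qquad\|\partial_v\det G\|^2=(n-1)!\,|v|^2 .$$
Differentiating the kernel $\langle x,x'\rangle^q$ bounds the squared Hilbert–Schmidt norm of the covariance of $G$ with any other $f(x')$ by $KN\delta^2$. Statement 2 thus holds with $e^{-t}\mathrm{vol}(dx)dt$ in place of (9).

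In Statement 3, $M/\sqrt q$ is a Ginibre matrix plus a matrix of rank one. In Statement 4, $\mathbb Et^{-n-1/4}\le K/n!$ for every $x$, since $f(x)$ is standard circular. For the same reason, the argument given for $\tau<\tau_0$ applies to all $x$.

Finally, in Section 5.5 we have $\mathbb E\hat M^*\hat M=(1+(q-1)/N)I$. All other steps are unchanged, and the theorem is proved. ∎

## 6. Discussion

For a Gaussian tensor of fixed rank at least three, we have found the limiting Lyapunov spectrum and the law of the norm growth at maximal entropy, with the number of iterations sent to infinity first. The equilibrium measure concentrates where $|Cx^q|$ is of order one, although its value at a uniform vector is of order $\sqrt N$. Dividing by this small norm produces exponents of order $\frac12\ln N$.

Two questions remain close to the argument.

1. What are the lowest exponents? For the ensemble in (c), treating successive Jacobians as independent suggests $2\chi_j\to\ln q+1+\frac12+\dots+\frac1j$ for fixed $j$. The error in (26) is too large to establish this.
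2. Does the theorem extend to non-Gaussian components? Statement 3 rests on concentration and the Marchenko–Pastur law, whereas Statement 2 uses Gaussianity essentially.

The volumes of the real basins of attraction, raised in [1], are not determined by these results. Our passage to infinite time relies on Statement 5, for which we have no analog for forward orbits of uniformly chosen real vectors.
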